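# How many passes over the pool? The query complexity of data selection for gradient descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Train on Validation (ToV) selects fine-tuning data from forward losses alone. For a run of $L$ gradient steps, it evaluates $2L$ models on the training pool. We ask how far this count can be reduced. In our setting, a selector knows a Lipschitz target risk, sees examples only through loss evaluations, and keeps half of a large pool. The model is then trained by $L$ steps of batch gradient descent.

For losses that are nonnegative, smooth and bounded at initialization, we determine the worst-case number of evaluations per example needed to come within a fixed tolerance of the best half. It is $2L-O(\log L)$ in general, $\Theta(\sqrt L)$ for convex losses, and $\Theta(\log L)$ for quadratic losses. The lower bounds hold for adaptive, randomized selectors. They include two-dimensional problems on which ToV succeeds, while every selector with $2L-C\log L$ evaluations per example has vanishing gain. The upper bounds use scores of the same form as ToV. The models in these scores are found by exhaustive search on a small base set, which we do not claim is efficient.

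## 1 Introduction

Fine-tuning data are often chosen from a large pool with the help of a few target samples. The main cost of this choice is running models on the pool. Jain, Montanari and Sasoglu (2025) showed that per-example gradients can be avoided: their method, ToV, scores an example by how its loss changes after a little training on the validation set. This takes two passes over the pool for every step of training.

This paper determines how many evaluations are needed. We judge a selector by the target risk of the model *retrained on its selection*, without linearization.

Represent the pool by losses $\ell_1,\dots,\ell_N:\mathbb R^p\to\mathbb R$, with $N$ even, and write $\hat R_S=|S|^{-1}\sum_{i\in S}\ell_i$. As in the theoretical part of Jain et al. (2025), training is batch gradient descent (GD):
$$\theta_0(F)=0,\qquad \theta_{t+1}(F)=\theta_t(F)-\nabla F(\theta_t(F)),\qquad \hat\theta_S:=\theta_L(\hat R_S).$$
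Given a 1-Lipschitz target risk $R$, we seek a *half*, meaning a set $S$ of size $N/2$, that minimizes $R(\hat\theta_S)$. We consider three classes of losses:

- $\mathcal C_{\rm sm}$ consists of all $\ell\ge 0$ with $\ell(0)\le1$ and 1-Lipschitz gradient.
- $\mathcal C_{\rm cvx}$ consists of its convex members.
- $\mathcal C_{\rm quad}$ consists of its polynomials of degree at most two. These arise from linearized models with vector outputs and square loss.

A *loss query* $(i,\theta)$ returns $\ell_i(\theta)$. A *gradient query* also returns $\nabla\ell_i(\theta)$. A *selector with budget* $q\in\mathbb N$ knows $p,L,R$, makes at most $qN+o(N)$ queries, and outputs a half. It may be randomized and adaptive, and may spread its queries unevenly. With loss queries, the minimax regret is
$$\mathrm{Reg}_{\mathcal C}(q,L):=\sup_p\ \inf_{\text{selectors}}\ \limsup_{N\to\infty}\ \sup_{\ell_1,\dots,\ell_N\in\mathcal C,\ R}\Big\{\mathbb E R(\hat\theta_S)-\min_{|S'|=N/2}R(\hat\theta_{S'})\Big\}.$$

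Throughout, $c,C,L_0$ denote positive universal constants. For $L\ge L_0$, our results are as follows.

| Losses | Regret | Range | Budget for a fixed tolerance |
|---|---|---|---|
| smooth | $\Theta(\sqrt{2L-q})$ | $1\le q\le 2L-C\log L$ | $2L-O(\log L)$ |
| convex | $\Theta(\sqrt L/q)$ | $1\le q\le c\sqrt L$ | $\Theta(\sqrt L)$ |
| quadratic | $\sqrt L\,e^{-\Theta(q)}$ | $C\le q\le cL$ | $\Theta(\log L)$ |

At $q=2L$ the regret is zero in all three classes. Thus the number of passes made by ToV is optimal for general smooth losses, including the factor 2. Under convexity it can be reduced to order $\sqrt L$, and no further.

### 1.1 Scoring by loss differences: motivation and algorithm

Method A of Jain et al. (2025) trains on a random base set $U$. In our notation, its maximum-improvement score is
$$\phi_i=\frac1L\sum_{t=1}^L\big[\ell_i(\theta_t)-\ell_i(\theta_t-\varepsilon\nabla R(\theta_t))\big],\qquad\theta_t=\theta_t(\hat R_U).\tag{1}$$
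Below, "ToV" means keeping the $N/2$ examples outside $U$ with the largest $\phi_i$. We take $|U|\to\infty$, $|U|=o(N)$, and $\varepsilon>0$ fixed and small enough.

For the upper bounds we keep the form of (1) and free the choice of models. A *$k$-pair rule* accepts an example with probability
$$w(\ell)=\mathrm{sig}\Big(b+\beta\sum_{j=1}^k[\ell(u_j)-\ell(u'_j)]\Big),\qquad \mathrm{sig}(a)=\frac1{1+e^{-a}}.$$
Write $\bar w=\frac1N\sum_iw(\ell_i)$ and $F_w=\frac2N\sum_iw(\ell_i)\ell_i$.

Such a rule can reproduce the gradient of *any* half at $k$ prescribed points, to any accuracy. The question then becomes how many gradients determine the endpoint of GD. A good rule can be recognized on the base set, which leads to the following selector.

> **Algorithm 1.** *Input:* a finite set $\mathcal W$ of $k$-pair rules and $\delta>0$.
> 1. Draw a base set $U$ of $m=\lceil\sqrt N\rceil$ indices uniformly with replacement.
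> 2. For each $w\in\mathcal W$, run $L$ steps of GD on $\frac2m\sum_{i\in U}w(\ell_i)\ell_i$. Compute gradients by finite differences with step $1/N$.
> 3. Among rules whose mean on $U$ is within $2\delta$ of $1/2$, choose one whose trained model has the smallest $R$. If there is none, choose any rule.
> 4. Evaluate its $2k$ models on the pool, and accept each $i$ independently with probability $w(\ell_i)$.
> 5. Add or remove as few examples as possible to obtain a half.

### 1.2 Related work

Selection by loss differences goes back at least to Moore and Lewis (2010). Ko et al. (2024) and Jain et al. (2025) connect such differences to influence. The latter prove that a linearized ToV score agrees with linearized influence as $L\to\infty$, at nondegenerate local minima and in overparametrized least squares. TracIn (Pruthi et al., 2020) and LESS (Xia et al., 2024) use gradient queries at checkpoints. Recent methods reduce the count: Yang et al. (2026) use two forward passes in total, and Su et al. (2026) refresh gradients adaptively. Axiotis et al. (2024) and Cohen-Addad et al. (2026) also economize on loss evaluations, with the aim of approximating the loss of the current model.

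The closest lower bound we know is that of Inane et al. (2026). They also compete with the best subset, but their scarce resource is validation data. Our obstruction remains when the target is known exactly.

Several of our tools are borrowed. Gradient matching is used by Mirzasoleiman et al. (2020) and Killamsetty et al. (2021). Optimality conditions that express the best selection through per-example derivatives appear in Kolossov et al. (2024) and Gu et al. (2025). Proposition 2(b) adapts to GD the error analysis of implicit Euler steps by Nochetto et al. (2000). Proposition 2(c) is a discrete analogue of rational approximation of $e^{-x}$ with one real pole (Saff et al., 1975). The lower bounds use the oracle framework of Nemirovski and Yudin (1983), additive secret sharing, and Gaussian conditioning (see Bayati and Montanari, 2011).

To our knowledge, the new elements are $(i)$ lower bounds on pool queries as a function of the training horizon, and $(ii)$ matching guarantees for the retrained model using loss differences only.

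## 2 Upper bounds

Proofs are in the appendices. The first result shows that loss differences can imitate any half.

**Proposition 1.** *Fix $p,k\ge1$ and $B,\delta>0$. There is a finite set $\mathcal W$ of $k$-pair rules with the following property. For every pool in $\mathcal C_{\rm sm}$, every half $S$, and all points $c_1,\dots,c_k$ of norm at most $B$, some $w\in\mathcal W$ satisfies*
$$|\bar w-1/2|\le\delta,\qquad\max_j\|\nabla F_w(c_j)-\nabla\hat R_S(c_j)\|\le\delta.$$

Say that *$k$ anchors give accuracy $e$ on $\mathcal C$* if there is $B<\infty$ such that each $F\in\mathcal C$ has points $c_1,\dots,c_k$, of norm at most $B$, with
$$\|\theta_L(G)-\theta_L(F)\|\le e+B\max_j\|\nabla G(c_j)-\nabla F(c_j)\|\quad\text{for all }G\in\mathcal C.$$

**Proposition 2.** *Let $1\le k\le L$. In every dimension:*

*(a) $k$ anchors give accuracy $2\sqrt{2(L-k)}$ on $\mathcal C_{\rm sm}$.*

*(b) $2k$ anchors give accuracy $13\sqrt L/k$ on $\mathcal C_{\rm cvx}$.*

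*(c) $151k$ anchors give accuracy $C\sqrt L\,e^{-k/3}$ on $\mathcal C_{\rm quad}$.*

*(d) One anchor gives accuracy $2\sqrt{2/\mu}\,(1-\mu)^L$ on the $\mu$-strongly convex members of $\mathcal C_{\rm sm}$.*

Parts (b) and (c) use proximal points as anchors. These need not lie on the GD trajectory.

**Theorem 1.** *For all $q,L\ge1$,*
$$\mathrm{Reg}_{\rm sm}(q,L)\le2\sqrt{2(L-\lfloor q/2\rfloor)_+},\qquad \mathrm{Reg}_{\rm cvx}(q,L)\le \frac{C\sqrt L}{q},\qquad \mathrm{Reg}_{\rm quad}(q,L)\le C\sqrt L\,e^{-cq}.$$
*For the class in Proposition 2(d), budget 2 gives regret at most $2\sqrt{2/\mu}\,(1-\mu)^L$. For $q\ge2$, Algorithm 1 comes arbitrarily close to these bounds. With gradient queries, the first bound holds with $q$ in place of $\lfloor q/2\rfloor$.*

So two passes suffice when strongly convex training runs to convergence. For convex losses, the cost found below comes from stopping earlier.

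## 3 Lower bounds

The *gain* of a selector is $R(0)-\mathbb ER(\hat\theta_S)$. In this section pools are drawn i.i.d. from a distribution that the selector may know. Bounds on gains hold up to $o(1)$ as $N\to\infty$.

### 3.1 Smooth losses

**Theorem 2.** *Let $L\ge L_0$ and $1\le q\le2L-C\log L$. There are a distribution on $\mathcal C_{\rm sm}$ with $p=2$, and a linear 1-Lipschitz target, such that:*

*(i) ToV has gain at least $c\sqrt{2L-q}$.*

*(ii) Every selector with budget $q$ and loss queries has gain at most $C/\sqrt L$.*

*For gradient queries, the same holds when $1\le q\le L-C\log L$, with $c\sqrt{L-q}$ in (i).*

Each example carries a sign, split into additive shares along the trajectory. GD and the score (1) both add up the shares. A selector that misses one share learns almost nothing. Random offsets force it to spend two loss queries on each share.

### 3.2 Convex losses

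A *$q$-pass selector* evaluates $q$ models on the whole pool and makes $o(N)$ further queries. The models may be chosen adaptively.

**Theorem 3.** *Let $L\ge L_0$ and $1\le q\le c\sqrt L$. There are a distribution on $\mathcal C_{\rm cvx}$ with $p\le Cq$, a linear 1-Lipschitz target, and $\Delta\ge c\sqrt L/q$ such that:*

*(i) ToV has gain at least $\Delta$.*

*(ii) Every selector with budget $q$, even with gradient queries, has gain at most $\Delta/2$.*

*If (ii) is restricted to $q$-pass selectors, the same holds for all $1\le q\le cL$, with $p=2$.*

Hiding information is harder here, because a convex perturbation is usually visible from far away. We use the squared distance to a ball with one cap removed, and a common convex term that steers GD through all the caps. When $q$ is of order $\sqrt L$, the initial loss and the best gain are both of order one.

### 3.3 Quadratic losses

**Theorem 4.** *For $1\le q\le cL$, we have $\mathrm{Reg}_{\rm quad}(q,L)\ge\sqrt L\,e^{-Cq}$. This also holds with gradient queries.*

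The best half is at least as good as the one ToV selects, and the worst pool is at least as hard as a random one. Theorems 1–4 therefore give the table in the introduction. They also show that per-example gradients reduce the budget for a fixed tolerance to $L-O(\log L)$ for smooth losses, and leave its order unchanged in the other two classes.

## References

- K. Axiotis et al. (2024). Data-efficient learning via clustering-based sensitivity sampling: Foundation models and beyond. arXiv:2402.17327.
- M. Bayati and A. Montanari (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory* 57.
- V. Cohen-Addad et al. (2026). Active learning with low-rank structure for data selection. arXiv:2606.16045.
- Y. Gu et al. (2025). Data selection via optimal control for language models. *ICLR*.
- A. M. Inane, M. Haghifam, G. K. Dziugaite and I. Mitliagkas (2026). Towards faithful data selection: Statistical limits and scalable algorithms. arXiv:2610.30442.
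- A. Jain, A. Montanari and E. Sasoglu (2025). Train on Validation (ToV): Fast data selection with applications to fine-tuning. arXiv:2510.00386.
- K. Killamsetty et al. (2021). GRAD-MATCH: Gradient matching based data subset selection for efficient deep model training. *ICML*.
- M. Ko et al. (2024). The mirrored influence hypothesis: Efficient data influence estimation by harnessing forward passes. arXiv:2402.08922.
- G. Kolossov, A. Montanari and P. Tandon (2024). Towards a statistical theory of data selection under weak supervision. *ICLR*.
- B. Mirzasoleiman, J. Bilmes and J. Leskovec (2020). Coresets for data-efficient training of machine learning models. *ICML*.
- R. Moore and W. Lewis (2010). Intelligent selection of language model training data. *ACL*.
- A. Nemirovski and D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Y. Nesterov (2004). *Introductory Lectures on Convex Optimization*. Kluwer.
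- R. Nochetto, G. Savaré and C. Verdi (2000). A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. *Comm. Pure Appl. Math.* 53.
- G. Pruthi, F. Liu, S. Kale and M. Sundararajan (2020). Estimating training data influence by tracing gradient descent. *NeurIPS*.
- E. Saff, A. Schönhage and R. Varga (1975). Geometric convergence to $e^{-z}$ by rational functions with real poles. *Numer. Math.* 25.
- J. Su, Y. Zhang and W. Zhang (2026). Refreshing less, selecting better: Reusing stale gradient features for efficient influence-based data selection. arXiv:2609.32888.
- M. Xia et al. (2024). LESS: Selecting influential data for targeted instruction tuning. *ICML*.
- H. Yang, H. He, T. S. T. Kwok and G. Cheng (2026). Let the target select for itself: Data selection via target-aligned paths. arXiv:2605.09404.

## Appendix A. Proof of Proposition 1

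Every $\ell\in\mathcal C_{\rm sm}$ satisfies $\|\nabla\ell\|^2\le2\ell$. Hence $\|\nabla\ell(\theta)\|\le\sqrt2+\|\theta\|$, and the vectors
$$g_i=(1,\nabla\ell_i(c_1),\dots,\nabla\ell_i(c_k))$$
are bounded in terms of $k$ and $B$. For $\mu>0$, let $\lambda=(\lambda_0,\dots,\lambda_k)$ minimize
$$\frac1N\sum_i\Big[\log(1+e^{\langle\lambda,g_i\rangle})-\mathbf 1_{i\in S}\langle\lambda,g_i\rangle\Big]+\frac\mu2\|\lambda\|^2.$$
Each bracket is nonnegative, so comparison with $\lambda=0$ gives $\mu\|\lambda\|^2\le2$. Stationarity then gives
$$\Big\|\frac1N\sum_i\big(\mathrm{sig}\langle\lambda,g_i\rangle-\mathbf 1_{i\in S}\big)g_i\Big\|=\mu\|\lambda\|\le\sqrt{2\mu}.$$
For small $\mu$, the weights $\mathrm{sig}\langle\lambda,g_i\rangle$ thus satisfy both claims with $\delta/3$.

Now take $b=\lambda_0$, $u_j=c_j$ and $u_j'=c_j-\lambda_j/\beta$. By smoothness, the argument of the resulting rule differs from $\langle\lambda,g_i\rangle$ by at most $\|\lambda\|^2/(2\beta)\le1/(\mu\beta)$. Fix $\beta$ so large that this costs at most $\delta/3$ in each claim.

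The parameters $(b,u_j,u_j')$ lie in a bounded set that does not depend on the pool. On this set $w(\ell)$ is Lipschitz in the parameters, uniformly over $\mathcal C_{\rm sm}$. A sufficiently fine finite net gives $\mathcal W$. $\square$

## Appendix B. Proof of Proposition 2

For $F\in\mathcal C_{\rm sm}$, each GD step lowers $F$ by at least $\|\nabla F(\theta_t)\|^2/2$. By Cauchy–Schwarz,
$$\|\theta_t(F)-\theta_s(F)\|\le\sqrt{2(t-s)}\qquad(s\le t).\tag{2}$$
If $\nabla G$ is 2-Lipschitz, induction gives, for any differentiable $F$,
$$\|\theta_t(G)-\theta_t(F)\|\le3^t\max_{s<t}\|(\nabla G-\nabla F)(\theta_s(F))\|.\tag{3}$$
Part (a) follows by taking the anchors $\theta_0(F),\dots,\theta_{k-1}(F)$.

For (d), take the minimizer $\theta_*$ of $F$. It satisfies $\|\theta_*\|\le\sqrt{2/\mu}$ and $\|\theta_L-\theta_*\|\le(1-\mu)^L\|\theta_*\|$. The same bounds hold for $G$, whose minimizer is within $\|\nabla G(\theta_*)\|/\mu$ of $\theta_*$.

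For (b) and (c) we use proximal sequences $c_j=c_j(F)$, defined by
$$c_j=c_{j-1}-\tau_j\nabla F(c_j).$$
The steps $\tau_j\ge0$ will not depend on $F$. Since $F(c_j)\le F(c_0)\le1$, these points are bounded uniformly in $F$. The map $(I+\tau\nabla G)^{-1}$ is nonexpansive for convex $G$, so
$$\|c_j(G)-c_j(F)\|\le\|c_{j-1}(G)-c_{j-1}(F)\|+\tau_j\|(\nabla G-\nabla F)(c_j(F))\|.\tag{4}$$
It therefore suffices to approximate $\theta_L$, within $e/2$ and for every function in the class, by one fixed linear combination of the $c_j$.

### B.1 Convex losses

Set $c_0=\theta_k$ and
$$a=(L-k)/k^2,\qquad t_j=k+\lfloor aj^2\rfloor,\qquad\tau_j=t_j-t_{j-1}.$$
The anchors are $\theta_0,\dots,\theta_{k-1},c_1,\dots,c_k$. By (3) and (4), it suffices to show $\|\theta_L-c_k\|^2\le42L/k^2$.

Write $g_j=\nabla F(c_j)$, $h_t=\nabla F(\theta_t)$ and $D(u,c)=F(u)-F(c)-\langle\nabla F(c),u-c\rangle$. Interpolate by $u_t=c_j+(t_j-t)g_j$ for $t_{j-1}\le t\le t_j$, and let $d_t=\theta_t-u_t$. Then $d_k=0$ and $d_L=\theta_L-c_k$.

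Convexity and smoothness (Nesterov, 2004, Theorem 2.1.5) give
$$F(\theta_t)\ge F(c_j)+\langle g_j,\theta_t-c_j\rangle+\tfrac12\|h_t-g_j\|^2,\qquad F(u_t)\ge F(\theta_t)-\langle h_t,d_t\rangle.$$
Adding these, for $t_{j-1}\le t<t_j$,
$$\|d_{t+1}\|^2-\|d_t\|^2=2\langle g_j-h_t,d_t\rangle+\|h_t-g_j\|^2\le2D(u_t,c_j)\le2D_j,$$
where $D_j=D(c_{j-1},c_j)$. The last step uses convexity of $D(\cdot,c_j)$. Moreover,
$$0\le D_j=F(c_{j-1})-F(c_j)-\tau_j\|g_j\|^2,\tag{5}$$
$$D_j\le\langle g_{j-1}-g_j,\tau_jg_j\rangle\le\frac{\tau_j}2\big(\|g_{j-1}\|^2-\|g_j\|^2\big).$$
In particular, $D_1\le1$ and $\|g_j\|$ is nonincreasing.

Since $I-\nabla F$ is nonexpansive, $\|h_t\|$ is also nonincreasing, and so $k\|g_0\|^2\le2(1-F(c_0))$. Summation by parts and (5) yield
$$\sum_{j=1}^kt_{j-1}\big(\|g_{j-1}\|^2-\|g_j\|^2\big)\le k\|g_0\|^2+\sum_{j=1}^k\tau_j\|g_j\|^2\le2.$$

For $j\ge2$ we have $\tau_j\le3a(j-1)+1$ and $t_{j-1}\ge\max\{k,a(j-1)^2\}$. Hence $\tau_j^2\le20(L/k^2)\,t_{j-1}$. Also $\tau_1\le L/k^2$. Therefore
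$$\|d_L\|^2\le2\tau_1D_1+\sum_{j\ge2}\tau_j^2\big(\|g_{j-1}\|^2-\|g_j\|^2\big)\le42L/k^2.$$

### B.2 Quadratic losses

Let $H$ be the Hessian of $F$ and $\theta_*$ a minimizer. Then $0\preceq H\preceq I$ and $\|H^{1/2}\theta_*\|^2\le2$. Take $c_0=0$ and $\tau_j=\tau=L/k$, so that
$$c_j=\theta_*-(I+\tau H)^{-j}\theta_*,\qquad\theta_L=\theta_*-(I-H)^L\theta_*.$$
For $\lambda\in[0,1]$ put $v=1-(1+\tau\lambda)^{-1}\le L\lambda$. Then
$$(1-\lambda)^L=f(v):=\Big(1-\frac{kv}{L(1-v)}\Big)^L.$$

We construct a polynomial $P$ of degree at most $151k$ such that, for all these $v$,
$$|P(v)-f(v)|\le C\sqrt v\,e^{-k/3}.\tag{6}$$
Write $P(v)=\sum_j\alpha_j(1-v)^j$, so that $\sum_j\alpha_j=P(0)=1$. The spectral theorem then gives $\|\sum_j\alpha_jc_j-\theta_L\|\le C\sqrt{2L}\,e^{-k/3}$, as required.

On the complex disc $|v|\le7/8$ we have $|f|\le e^{7k}$. By Cauchy's estimates, the Taylor polynomial $T$ of $f$ at zero, of degree $50k$, satisfies
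$$|T-f|\le8v\,e^{7k}(6/7)^{50k}\le8v\,e^{-k/3}\ \text{ on }[0,\tfrac34],\qquad|T|\le8e^{14k}\ \text{ on }[0,1].$$

Let $n=50k$ and $\chi(v)=\mathbb P(\mathrm{Bin}(2n+1,v)\le n)$. For $v\le1/4$,
$$1-\chi(v)\le v\,(4v(1-v))^n\le v\,(3/4)^n.$$
By symmetry, $\chi(v)\le(3/4)^n\le e^{-14k-k/3}$ for $v\ge3/4$. Finally, $0\le f\le1$ for the relevant $v$, and $f\le e^{-k/3}$ when $v\ge1/4$.

Set $P=\chi T$. For $v\le3/4$, use $|P-f|\le|T-f|+(1-\chi)f$. For $v>3/4$, use $|P-f|\le\chi|T|+f$. This proves (6). $\square$

## Appendix C. Proof of Theorem 1

Suppose $k$ anchors give accuracy $e$ on $\mathcal C$. We show that the regret with budget $2k$ is at most $e$. The theorem then follows from Proposition 2. For small $q$, use instead the bound $2\sqrt{2L}$ from (2), which holds for every selection.

Run Algorithm 1 with $\delta<1/4$ and the set $\mathcal W$ of Proposition 1. It makes $2kN+O(\sqrt N)$ queries. Below, $O(\delta)$ hides constants independent of $\delta$, $N$ and the pool.

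Fix a rule $w$, and apply Chebyshev's inequality at the $L$ bounded, deterministic points $\theta_s(F_w)$, $s<L$. By (3), two runs converge in probability to $\theta_L(F_w)$: the run in step 2, and GD on $\frac2N\sum_{i\text{ accepted}}\ell_i$. The finite-difference errors vanish in the same recursion. The empirical acceptance rates converge to $\bar w$. These limits are uniform over pools and over the finite set $\mathcal W$.

Let $S^*$ be a best half, and let $w^*$ be the rule that Proposition 1 gives for the anchors of $\hat R_{S^*}$. With probability tending to one, $w^*$ is eligible in step 3 and step 5 changes at most $4\delta N$ examples. By (3), that change moves the trained model by $O(\delta)$. Thus
$$R(\hat\theta_S)\le R(\theta_L(F_{w^*}))+O(\delta)+o_P(1).$$

The function $G=F_{w^*}/(2\bar w^*)$ is an average of pool losses, so $G\in\mathcal C$. Its gradient is within $O(\delta)$ of $\nabla F_{w^*}$ on bounded sets. The anchor property and (3) give
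$$\|\theta_L(F_{w^*})-\hat\theta_{S^*}\|\le e+O(\delta).$$
Regret is bounded, so we may take expectations. Now let $N\to\infty$ and then $\delta\to0$.

With gradient queries, use a net of the rules $\mathrm{sig}\langle\lambda,g_i\rangle$ from Appendix A. These need only $k$ passes. $\square$

## Appendix D. Reduction to one example

**Lemma 1.** *Let the examples be i.i.d., and let $X\in\mathbb R^d$ be a bounded, mean-zero statistic of an example. Suppose that every procedure making at most $r$ queries to a single example, with output $V\in[-1,1]^d$, satisfies $\mathbb E\langle V,X\rangle\le\beta$.*

*For a selector with budget $q$, let $I$ be the set of examples queried more than $r$ times, and let $\bar X_S$ be the mean of $X$ over $S$. Then $|I|/N\le q/(r+1)+o(1)$, and*
$$\|\bar X_S\|_1\le\frac1N\sum_{i\in I}\|X_i\|_1+Y,\qquad Y\ge0,\quad\mathbb EY\le\beta+o(1).$$

*Proof.* The bound on $|I|$ follows by counting. Put $\epsilon_i=2\cdot\mathbf 1_{i\in S}-1$, so that
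$$\bar X_S=\frac1N\sum_i\epsilon_iX_i+\frac1N\sum_iX_i.$$
The last term has expected norm $o(1)$.

Let $\mathcal T$ be the transcript, including the selector's randomness. It determines $I$ and the $\epsilon_i$. Each answer is a function of the past and of one example, so the examples remain independent given $\mathcal T$. Hence
$$\mathbb E\Big\|\frac1N\sum_{i\notin I}\epsilon_iX_i\Big\|_1\le\frac1N\sum_i\mathbb E\big[\mathbf 1_{i\notin I}\|\mathbb E[X_i|\mathcal T]\|_1\big]+o(1).$$
The $i$th term equals $\mathbb E\langle V,X_i\rangle$ for $V=\mathbf 1_{i\notin I}\,\mathrm{sign}\,\mathbb E[X_i|\mathcal T]$. A single-example procedure can compute this $V$. It simulates the selector and the other examples, and outputs zero if an $(r+1)$st query to example $i$ is requested. $\square$

## Appendix E. Proof of Theorem 2

For loss queries set $K=\lfloor q/2\rfloor+1$ and $r=2K-1$. For gradient queries set $K=q+1$ and $r=K-1$. Let $T=L-K-2$, which is at least $(2L-q)/4$ or $(L-q)/4$, respectively. Let $M=L^4$ and $\kappa=L^{-11}$.

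**Construction.** An example consists of independent uniform variables
$$\sigma\in\{\pm1\},\qquad u_1,\dots,u_K\in[0,M],\qquad b_1,\dots,b_K\in[0,M^2].$$
With $u_{K+1}=u_1$, define shares $\xi_j=u_j-u_{j+1}+\sigma/K$ for $j\le K$. They sum to $\sigma$. Set $\xi_{K+1}=2M$ and $b_{K+1}=0$.

The points $x_t=1-(1-1/L)^t$, $0\le t\le L$, are at least $1/(4L)$ apart. Fix a smooth function $\chi$, supported in $(-1,1)$ and equal to 1 near zero. The functions $\chi_j(x)=\chi(8L(x-x_j))$ have disjoint supports, which we call *sites*. Fix a smooth, compactly supported $h$ with $|h|\le1$ and $h(z)=z$ for $|z|\le1/2$. Define $g$ by
$$g(0)=\tfrac12,\qquad -g'(v)=\tfrac12\big(\min\{v,\ T^{-1/2},\ \sqrt T-v\}\big)_+ .$$
Then $0\le g\le1/2$ and $g'$ is $\frac12$-Lipschitz.

With $z_*=\kappa(2M+1-\frac1{4K})$, let $R(x,z)=-z$ and
$$\ell(x,z)=\frac14+\frac{(1-x)^2}{2L}+g(z-z_*)-\kappa\sum_{j=1}^{K+1}\chi_j(x)\big(b_j+\xi_jh(z)\big).$$
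The last term is $O(L^{-3})$ and has Hessian $O(1/L)$. So $\ell\in\mathcal C_{\rm sm}$ for $L\ge L_0$.

**Dynamics.** Train on any set, and denote means over it by bars. Since $\chi_j'(x_t)=0$, the first coordinate at time $t$ is exactly $x_t$. By induction, $z_1=0$, and for $1\le t\le K+1$,
$$|z_t|\le\kappa(M+1)<z_*,\qquad z_{t+1}=z_t+\kappa\bar\xi_t.$$
Thus $z_{K+2}=\kappa(2M+\bar\sigma)$. In the remaining $T$ steps only $g$ moves $z$.

If $\bar\sigma\le1-\frac1{4K}$, then $z$ stays fixed and $z_L\le z_*$.

If $\bar\sigma\ge1-\frac1{8K}$, then $v=z-z_*$ starts at $\kappa/(8K)$ or more. It is multiplied by $3/2$ at each step until it reaches $T^{-1/2}$. This takes $O(\log L)\le T/2$ steps, provided the constant in the theorem is large. It then grows by $1/(2\sqrt T)$ per step until it exceeds $\sqrt T-T^{-1/2}$. Hence $z_L\ge\sqrt T/4$.

**ToV.** Take $\varepsilon\le1/4$. In (1), the terms with $t>K$ do not depend on $i$. The others give $\phi_i=\text{const}+\kappa\varepsilon\sigma_i/L$. So the selected half has $\bar\sigma\to1$ in probability, which proves (i).

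**Other selectors.** We apply Lemma 1 with $X=\sigma$. It suffices to consider deterministic single-example procedures. Queries outside sites $1,\dots,K$ are uninformative, and a query at site $j$ depends only on $(b_j,\xi_j)$.

For loss queries, draw $b_j$ at the time of the first query $(x,z)$ to site $j$. Modify the experiment by setting $b_j=b_j'-\xi_jh(z)$, where $b'_j$ is fresh and uniform on $[0,M^2]$. Since $|\xi_j|\le2M$, this changes the joint law by at most $2K/M$ in total variation. The first answer at each site now depends only on $b_j'$.

Call $\xi_j$ *read* once site $j$ has received two loss queries, or one gradient query. After $r$ queries some share is unread. Let $J$ be the smallest such index. Then $V\mathbf 1_{J=j}$ is a function of $(\xi_l)_{l\ne j}$ and of offsets independent of $(\sigma,\xi)$.

Flipping $\sigma$ can be compensated in all shares except $\xi_j$ by shifting each $u_l$ by at most 2, going around the cycle from $u_{j+1}$. So the two conditional laws of $(\xi_l)_{l\ne j}$ are within $2K/M$ in total variation. Summing over $j$, and undoing the modification,
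$$\mathbb E[V\sigma]\le2K^2/M+4K/M\le6/L^2.$$

In both query models, $q/(r+1)\le1-\frac1{2K}$. Lemma 1 and Markov's inequality give
$$\mathbb P\big(\bar\sigma_S>1-\tfrac1{4K}\big)\le24/L+o(1).$$
By (2), the gain is at most $z_*+24\sqrt{2L}/L+o(1)$. $\square$

## Appendix F. Proof of Theorem 3

### F.1 The common argument

Let $K=D^2q$, where $D$ is a large universal integer. Each example has a uniform label $(j,\sigma)\in[K]\times\{\pm1\}$ and loss $\ell_{j\sigma}$. Let $\pi_{j\sigma}$ be the label frequencies in a training set. Call the set *balanced* if $\pi_{j+}+\pi_{j-}\le3/K$ for all $j$. With probability tending to one, $U$ and all halves are balanced. By (2), we may assume that they are.

Both constructions have coordinates $x=\sqrt L\,s$ and $z=Z\zeta$, with $Z\ge c\sqrt L/K$, and target $R=-z$. *Block $j$* is the interval $s\in[\frac{j-1}{2K},\frac j{2K})$. We will verify two properties.

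**(P1)** Each loss equals $(1-s)^2/2$ plus a function whose $s$-derivative is at most $1/25$ in absolute value.

**(P2)** Run GD on a balanced set, and suppose $|\zeta_{t'}|\le1/4$ for all $t'\le t$. At $\theta_t$, with $\zeta_t$ replaced by any $\zeta\in[-\frac13,\frac13]$,
$$-Z^{-2}\partial_\zeta\ell_{j\sigma}=\frac KL\,\sigma\,\psi_t(\sigma\zeta)\,\mathbf 1\{s_t\in\text{block }j\}.$$
Here $\psi_t$ is nonincreasing, with values in $[0,1/12]$. It is at least $1/400$ when $s_t$ lies in the central quarter of a block.

By (P1), $s_t$ lies between $0.96$ and $1.04$ times $1-(1-1/L)^t$. So $s_L>1/2$, and the increments of $s_t$ lie in $[0.18/L,1.04/L]$. Since $L/K$ is large, each block contains at most $4L/K$ iterates, and its central quarter contains at least $L/(9K)$.

By (P2), $\zeta$ is constant outside the blocks, and in block $j$
$$\zeta_{t+1}-\zeta_t=\frac KL\big[\pi_{j+}\psi_t(\zeta_t)-\pi_{j-}\psi_t(-\zeta_t)\big].\tag{7}$$
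Each increment has size at most $1/(4L)$, so $|\zeta_t|\le1/4$ throughout.

**ToV.** Take $\varepsilon\le Z/12$. Integrating (P2) shows that $\phi_i$ is nonzero and has sign $\sigma_i$. The selected half therefore has $\pi_{j+}\to1/K$ and $\pi_{j-}\to0$. By (7), its gain is at least $\Delta:=Z/3600$.

**Other selectors.** When $\zeta_t\ge0$, monotonicity bounds (7) by $\frac K{12L}|\pi_{j+}-\pi_{j-}|$. Sum from just after the last time at which $\zeta_t<0$, or from zero if there is none. With $X=\sigma e_j\in\mathbb R^K$, this gives
$$\zeta_L\le\frac1{4L}+\frac13\sum_j|\pi_{j+}-\pi_{j-}|=\frac1{4L}+\frac13\|\bar X_S\|_1.$$
We show below that $\mathbb E\|\bar X_S\|_1\le3/D+o(1)$. For large $D$ and $L_0$, this proves (ii).

### F.2 Adaptive selectors

Assume $K^2\le L/2$. Add coordinates $y=Av\in\mathbb R^K$. Fix a smooth $\chi:\mathbb R\to[0,0.9]$, supported in $[0,1]$ and equal to $0.9$ on $[\frac38,\frac58]$. Let
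$$\Gamma(s)=\sum_{j=1}^K\chi(2Ks-j+1)\,e_j.$$
Choose a universal $C_0\ge1$ with $\|\Gamma'\|\le C_0K$ and $\|\Gamma''\|\le C_0K^2$. Set
$$a=\frac1{10C_0},\quad A=\frac{a\sqrt L}{K^{3/2}},\quad Z=\frac{a\sqrt L}K,\quad H=\frac{a^2}K,\quad\rho=\frac{4C_0AK}L.$$

The Huber function $h(d)=\max_{\|g\|\le\rho}\{\langle g,d\rangle-2\|g\|^2\}$ is nonnegative, $\rho$-Lipschitz and $\frac14$-smooth. Its gradient is $d/4$ for $\|d\|\le4\rho$.

Let $\mathbb B$ be the unit ball in the variables $(v,\zeta)$. Define unit vectors and cut balls by
$$\nu_{j\sigma}=(0.96\,e_j,\,-0.28\,\sigma),\qquad\mathbb B_{j\sigma}=\{u\in\mathbb B:\langle\nu_{j\sigma},u\rangle\le3/4\}.$$
The loss is
$$\ell_{j\sigma}=\frac{(1-s)^2}2+h\big(y-A\Gamma(s)\big)+\frac H2\,\mathrm{dist}^2\big((v,\zeta),\mathbb B_{j\sigma}\big).$$

**Membership in $\mathcal C_{\rm cvx}$.** The loss is nonnegative and equals $1/2$ at zero. The curve $\gamma(x)=A\Gamma(x/\sqrt L)$ satisfies $\|\gamma'\|\le1/10$ and $\rho\|\gamma''\|\le1/(25L)$. So for each $\|g\|\le\rho$, the function
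$$\frac{(x-\sqrt L)^2}{2L}+\langle g,y-\gamma(x)\rangle-2\|g\|^2$$
is convex. The maximum over $g$ is the sum of the first two terms of the loss, which is therefore convex. Its smoothness constant is at most $\frac1L+\frac{1.01}4+\frac1{25L}\le\frac12$. The third term is convex, with smoothness constant at most $H/A^2=K^2/L\le1/2$.

**The two properties.** (P1) holds because $\rho AC_0K=1/(25K)$.

Projection onto a half-space containing zero does not increase the norm. Hence, for $u\in\mathbb B$,
$$\mathrm{dist}(u,\mathbb B_{j\sigma})=(\langle\nu_{j\sigma},u\rangle-3/4)_+\le1/4.\tag{8}$$

We show by induction that $d_t=y_t-A\Gamma(s_t)$ has norm at most $4\rho$. This is true at $t=0$. If it holds at time $t$, then $\|v_t-\Gamma(s_t)\|\le16C_0K/L\le0.01$. So $(v_t,\zeta)\in\mathbb B$ for $|\zeta|\le1/3$, and (8) vanishes unless $j$ is the current block. On a balanced set, the third term therefore moves $y$ by at most $\frac HA\cdot\frac3K\cdot\frac14\le\frac{3\rho}{16}$. The point $A\Gamma(s_t)$ moves by at most $1.04\,AC_0K/L=0.26\rho$. Thus
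$$\|d_{t+1}\|\le3\rho+\tfrac3{16}\rho+0.26\rho\le4\rho.$$

Since $H/Z^2=K/L$, (8) gives (P2) with
$$\psi_t(\zeta)=0.28\,(0.96\,v_{t,j}-0.28\,\zeta-0.75)_+\le0.07.$$
In the central quarter $v_{t,j}\ge0.89$, so $\psi_t\ge1/400$.

**Queries.** For $j\ne j'$ we have $\|\nu_{j\sigma}+\nu_{j'\sigma'}\|<3/2$. So caps with different indices $j$ are disjoint.

Let $\ell_0$ be the loss with $\mathbb B$ in place of $\mathbb B_{j\sigma}$. If the projection of $(v,\zeta)$ onto $\mathbb B$ lies in $\mathbb B_{j\sigma}$, then $\ell_{j\sigma}$ and $\ell_0$ have the same value and gradient there. Each query therefore differs from $\ell_0$ for at most one index $j$.

Run a deterministic $r$-query procedure on $\ell_0$. It singles out at most $r$ indices. For every other $j$, its output on $\ell_{j\sigma}$ does not depend on $\sigma$. Hence $\mathbb E\langle V,X\rangle\le r/K$. Lemma 1 with $r=Dq$ gives $\mathbb E\|\bar X_S\|_1\le2/D+o(1)$.

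### F.3 Selectors that use whole passes

Let $\Psi$ be the convolution of
$$\Psi_0(u,\zeta)=u+\max\{|u|+2(|\zeta|-2)_+,\ 4-\zeta\}$$
with a smooth radial probability density supported in the disc of radius $1/2$. Then $\Psi$ is convex and nonnegative, has bounded Hessian, and satisfies $|\partial_u\Psi|\le2$. Inspection of the maximum shows that:

- For $|u|\ge6.5$, $\Psi$ is even in $\zeta$.
- For $u\le-6.5$, $\Psi(u,0)=0$.
- For $|\zeta|\le1$, $-\partial_\zeta\Psi$ lies in $[0,1]$. It equals 1 if $|u|\le2$ and 0 if $|u|\ge6$.

Set $Z=\sqrt L/(28K)$, $H=Z^2K/(12L)$ and $u_j=28Ks-14j+7$. Block $j$ is then $-7\le u_j<7$. Define
$$\ell_{j\sigma}=(1-s)^2/2+H\,\Psi(u_j,\sigma\zeta).$$
Its smoothness constant is at most $1/L+CK/L$, so it lies in $\mathcal C_{\rm cvx}$ for $K\le cL$. (P1) holds because $56HK<1/25$. (P2) holds with $\psi_t=-\frac1{12}\partial_\zeta\Psi(u_j,\cdot)$.

Reveal every example's index $j$ to the selector. Each pass depends on the signs of at most one block, so at most $3qN/(2K)+o(N)$ signs are exposed. Given these, the remaining signs are independent and uniform. Hence $\mathbb E\|\bar X_S\|_1\le3q/K+o(1)$. $\square$

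## Appendix G. Proof of Theorem 4

Let $k=512q$, and assume $k\le L/80$. For $i,j\in[k]$ put $m_i=20(k+i)$ and
$$A_{ij}=\frac1L\sum_{s=0}^{L-1}\Big(1-\frac{m_i}L\Big)^{L-1-s}\Big(1-\frac jL\Big)^s=\frac{(1-j/L)^L-(1-m_i/L)^L}{m_i-j}.$$

**Inverting $A$.** Write $A=QD-D'Q$, where $Q_{ij}=1/(m_i-j)$ and $D,D'$ are diagonal. Here $D\succeq e^{-2k}I$, $\|D'\|\le e^{-20k}$ and $\|Q\|\le1$. The inversion formula for Cauchy matrices gives
$$|(Q^{-1})_{ji}|=\frac{\prod_l(m_i-l)\prod_l(m_l-j)}{(m_i-j)\prod_{l\ne i}|m_i-m_l|\prod_{l\ne j}|j-l|}\le\frac{(40k)^{2k-1}}{20^{k-1}\big(k^{k-1}(2e)^{-k}\big)^2}\le k\,2400^k.$$
We used $(j-1)!(k-j)!\ge(k-1)!/2^{k-1}\ge k^{k-1}(2e)^{-k}$. Thus $\|Q^{-1}\|\le10^{4k}$, and the least singular value of $A$ is at least
$$10^{-4k}e^{-2k}-e^{-20k}\ge e^{-12k}.$$

**Construction.** Let $G_0$ be a $k\times k$ standard Gaussian matrix, and let $G=G_0\mathbf 1\{\|G_0\|_F\le100k\}$. Truncation has probability at most $10^{-4}$. Set
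$$\kappa=e^{-25k},\quad E=\frac\kappa LA^{-\mathsf T}G,\quad\Lambda=\mathrm{diag}(j/L),\quad\Lambda'=\mathrm{diag}(m_i/L),\quad x_*=\frac{\sqrt L}k\mathbf 1.$$
On $\mathbb R^k\times\mathbb R^k$, let $R(x,z)=-\langle\mathbf 1,z\rangle/\sqrt k$ and
$$\ell(x,z)=\tfrac12(x-x_*)^{\mathsf T}\Lambda(x-x_*)+\tfrac12z^{\mathsf T}\Lambda'z+z^{\mathsf T}E(x-x_*).$$
Since $L\|E\|\le100k\,e^{-13k}\le1$, the Hessian lies between $0$ and $I$. Also $\ell(0)\le1/2$, so $\ell\in\mathcal C_{\rm quad}$.

**Dynamics.** Let $X=\mathrm{tr}(G)/\sqrt k$. Expand the $L$th power of the GD matrix in the mean $\bar E$ of $E$ over $S$. The term of order zero contributes nothing to $-R(\hat\theta_S)$. The linear term is
$$\frac{L^{3/2}}{k^{3/2}}\sum_{i,j}A_{ij}\bar E_{ij}=\frac{\kappa\sqrt L}k\,\bar X_S.$$
The remaining terms have total size at most
$$\big((1+\|\bar E\|)^L-1-L\|\bar E\|\big)\|x_*\|\le(L\|\bar E\|)^2\sqrt L\le0.01\,\frac{\kappa\sqrt L}k.$$
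The law of $X$ is symmetric. So the half with the largest values of $X$ has $\bar X_S\to\mathbb E|X|\ge\sqrt{2/\pi}-0.01>0.78$.

**Queries.** A gradient query is determined by one product $Gv$ and one product $G^{\mathsf T}v'$. First replace $G$ by $G_0$. Given the past, each new answer is a linear observation of a Gaussian matrix. By induction, after $r$ queries $G_0$ is distributed as its conditional mean plus $P'\tilde GP$. Here $\tilde G$ is an independent copy, and $P,P'$ are orthogonal projectors of corank at most $r$.

The conditional variance of $\mathrm{tr}\,G_0$ is then $\mathrm{tr}(PP')\ge k-2r$. So its conditional mean has variance at most $2r$. By Cauchy–Schwarz, truncation changes the resulting bound by at most $0.01$, and
$$\mathbb E[VX]\le\sqrt{2r/k}+0.01.$$

Take $r=16q$. Since $\mathbb EX^2\le1$, Lemma 1 and Cauchy–Schwarz give
$$\mathbb E\bar X_S\le\sqrt{q/r}+\sqrt{2r/k}+0.01+o(1)=0.51+o(1).$$
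The regret is therefore at least $(0.78-0.51-0.02)\,\kappa\sqrt L/k\ge\sqrt L\,e^{-Cq}$. $\square$

## Appendix H. Limitations

Our results count queries to a large pool, with $p$ and $L$ fixed as $N\to\infty$. Algorithm 1 searches a set of rules whose size is exponential in the dimension. Theorem 1 does not assert that the particular models used in (1) are optimal.

The lower bounds use constructed losses and large constants. They do not cover selectors that read the examples themselves, or their per-token losses. We also treat the target as known, and do not analyze SGD or Adam.

Two quantitative gaps remain. For convex losses and $\sqrt L\ll q\le cL$, the rate $\sqrt L/q$ is proved optimal only among $q$-pass selectors. For quadratic losses, the constants in the two exponents do not match. Neither gap affects the orders of the budgets for a fixed tolerance.
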